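# SHARP LIMITS OF SEMICONVERGENCE FOR PROJECTED SIRT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiconvergence of projected SIRT is usually explained by an upper bound for the error. We determine how far the error itself can be from a sequence that first decreases and then increases. For relaxation parameters at most $1/\sigma_1^2$, an error can exceed both an earlier and a later one by a factor of at most 3, compared with $\sqrt2$ without projection. For a fixed parameter in this range, the worst factor over all closed convex sets is $3-(2\pi^2+o(1))/\log L$, where $L$ bounds the number of iterations or the squared condition number. We also show that the norms of any finite self-contracted sequence occur, to any accuracy, in the error history of a specially constructed problem with a positive matrix, nonnegativity constraints, and small white noise. This holds with high probability for fixed and for diminishing parameters, so the factor 3 cannot be reduced for such problems. Their errors can have exponentially many local minima in the number of unknowns.

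**Key words.** projected Landweber iteration, SIRT, semiconvergence, nonnegativity constraints, self-contracted sequences, lower bounds

**AMS subject classifications.** 65F10, 65F22, 65R32

## 1. Introduction

In tomography and related imaging problems, an unknown vector $\bar x$ is to be recovered from an ill-conditioned system

$$Ax\simeq b,\qquad b=\bar b+\delta b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

whose exact right-hand side $\bar b$ is perturbed by noise $\delta b$. The simultaneous iterative reconstruction technique (SIRT) regularizes (1.1) by early stopping. Prior information, such as nonnegativity, is imposed by a projection in each step. One expects *semiconvergence*: the error should fall, reach a minimum, and then rise.

Elfving, Hansen, and Nikazad [9] analyzed this behavior for projected SIRT, extending [8] and [10]; see also the survey [5]. They bound the error by the sum of an iteration error and a noise error, and they estimate the two terms separately. Such a bound does not determine the shape of the error history. Our question is how far their result can be strengthened to a statement about the error itself.

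Without constraints, several descents of the error are known to be possible [3], [13]. For projected iterations, the closest earlier work concerns *self-contracted* curves, introduced in [6]. Böhm and Daniilidis [4] proved that proximal gradient iterates with sufficiently short steps are self-contracted; see also [12] for gradient descent. In the other direction, Durand-Cartagena and Lemenant [7] showed that sufficiently smooth, strongly self-contracted curves are gradient orbits of convex functions. There the convex function may be chosen freely. Here it must be a least squares functional, and the excursions of the error must be caused by noise.

Call a rise of the error followed by a fall a *rebound*, and let $\sigma_1$ be the largest singular value of the weighted matrix. For relaxation parameters at most $1/\sigma_1^2$, the result of [4] and the triangle inequality limit a rebound to a factor of 3. We prove the following.

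* For parameters at most $1/\sigma_1^2$ with divergent sum, the possible finite patterns of errors are, up to closure, exactly the norm sequences of self-contracted sequences. All of them occur with positive matrices, nonnegativity constraints, and small white noise (Theorem 4.4). The construction also covers the diminishing strategies of [9], and it shows that 3 is sharp. The result is in the spirit of the description of GMRES convergence curves in [11].
* For a fixed parameter at most $1/\sigma_1^2$ and general convex sets, the worst factor is $3-(2\pi^2+o(1))/\log L$ when the iteration number or the squared condition number is at most $L$ (Theorems 3.4 and 5.2).
* With nonnegativity constraints, $4s+11$ unknowns suffice for $2^s-1$ successive rebounds (Theorem 5.3). Unprojected SIRT with a fixed parameter below $1/\sigma_1^2$ has at most $n$.

Our matrices are constructed for the purpose and are not discretized Radon transforms. The examples show what a general theory can assert, and they do not conflict with the bounds or the experiments in [9].

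After fixing the terminology we derive the upper bounds, then give the construction, and finally apply it. We write $\|\cdot\|$ for the 2-norm, $\|x\|_B^2=x^TBx$ for positive semidefinite $B$, and $\log$ for the natural logarithm.

## 2. Projected SIRT methods and rebounds

Let $M$ be symmetric positive definite, and put

$$f(x)=\tfrac12\|Ax-b\|_M^2,\qquad B=A^TMA\ne0 .$$

The eigenvalues of $B$ are $\sigma_1^2\ge\dots\ge\sigma_n^2\ge0$.

*Algorithm P-SIRT.* Given a nonempty closed convex set $\mathcal C$, a vector $x_0$, and parameters $\lambda_k=\theta_k/\sigma_1^2>0$, compute

$$x_{k+1}=P_{\mathcal C}\bigl(x_k+\lambda_kA^TM(b-Ax_k)\bigr),\qquad k=0,1,\dots\tag{2.1}$$

Here $P_{\mathcal C}$ is the metric projection. Algorithm SIRT is the case $\mathcal C=\mathbb R^n$. We write

$$d_k=x_{k+1}-x_k,\qquad E_k=\|x_k-\bar x\|,$$

where $\bar x$ minimizes $\|Ax-\bar b\|_M$ over $\mathcal C$. Our upper bounds hold for any other reference vector as well.

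A *rebound* is a triple $i<j<k$ with $E_j>\max(E_i,E_k)$, and its *factor* is $E_j/\max(E_i,E_k)$. Rebounds are *successive* if each begins where the preceding one ends. If no factor exceeds $\gamma\ge1$, then

$$U_j\le E_j\le\gamma U_j,\qquad U_j=\max\Bigl(\min_{i\le j}E_i,\ \inf_{k\ge j}E_k\Bigr),$$

and $\{U_j\}$ has no rebound. Conversely, such an enclosure by a sequence without rebounds limits all factors to $\gamma$. The largest factor therefore measures the departure from exact semiconvergence.

The unprojected case is elementary and serves as a reference.

**PROPOSITION 2.1.** *For Algorithm SIRT with all $\theta_k\le1$, we have $E_j^2\le E_i^2+E_k^2$ whenever $i<j<k$. If $\theta_k=\theta<1$ is fixed, there are at most $n$ successive rebounds.*

*Proof.* In an orthonormal eigenbasis of $B$, each coordinate of $x_k-\bar x$ is monotone in $k$. Its square at $j$ is thus at most the sum of its squares at $i$ and $k$.

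For fixed $\theta<1$ each coordinate has the form $\alpha+\beta q^k$ with $q>0$. Regard $k$ as real. The derivative of $E_k^2$ is a combination of at most $2n$ real exponentials, so it vanishes identically or has at most $2n-1$ zeros. But $N$ successive rebounds require $2N-1$ sign changes. □

The resulting factor $\sqrt2$ is sharp when $\sum\theta_k=\infty$. Take $M=I$, $A=\operatorname{diag}(1,\varsigma)$, $b=(1,\varsigma)^T$, $\bar x=(0,1)^T$, and $x_0=0$, and let $\varsigma\to0$.

A prescribed sequence $\{\theta_k\}$ is called *admissible* if

$$\limsup_k\theta_k<2,\qquad\sum_k\theta_k=\infty .$$

This includes all fixed values in $(0,2)$ and the $\Psi_1$- and $\Psi_2$-rules of [9]. It does not include the data-dependent DPDS strategy considered there.

A *test problem with noise norm $\delta$* is an instance of (2.1) with the following properties:

* $\mathcal C=\mathbb R^n_+$, $x_0=0$, and $M=I$;
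* $A$ has full column rank, positive entries, and rows of equal norm;
* $\bar x\ge0$ and $\bar b=A\bar x$;
* $\delta b=\delta\xi$, with $\xi$ uniformly distributed on the unit sphere.

The noise is thus white Gaussian noise scaled to a given norm, as in [9, section 6]. For these matrices the weights of the Cimmino, CAV, and DROP methods are multiples of the identity. For given $\theta_k$, all three methods therefore produce the Landweber iterates.

## 3. Upper bounds for P-SIRT

We begin with the standard three-point inequality, retaining all quadratic terms.

**LEMMA 3.1.** *For every $w\in\mathcal C$,*

$$\begin{aligned}\|x_k-w\|^2-\|x_{k+1}-w\|^2\ge{}&\|d_k\|^2-\lambda_k\|d_k\|_B^2+\lambda_k\|x_k-w\|_B^2\\&+2\lambda_k\bigl(f(x_{k+1})-f(w)\bigr).\end{aligned}\tag{3.1}$$

*If $x_k\in\mathcal C$, in particular if $k\ge1$, then*

$$2\lambda_k\bigl(f(x_k)-f(x_{k+1})\bigr)\ge2\|d_k\|^2-\lambda_k\|d_k\|_B^2\ge(2-\theta_k)\|d_k\|^2.\tag{3.2}$$

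*Proof.* The left side of (3.1) equals $\|d_k\|^2+2d_k^T(w-x_{k+1})$. The projection satisfies $(d_k+\lambda_k\nabla f(x_k))^T(w-x_{k+1})\ge0$. Since $f$ is quadratic,

$$\nabla f(x_k)^T(w-x_{k+1})=f(w)-f(x_{k+1})-\tfrac12\|x_k-w\|_B^2+\tfrac12\|d_k\|_B^2 .$$

This proves (3.1), and $w=x_k$ gives (3.2). □

### 3.1. An arbitrary number of iterations

A sequence $\{y_i\}$ is *self-contracted* if $\|y_j-y_k\|\le\|y_i-y_k\|$ whenever $i\le j\le k$. The first inequality in case (a) below is that of [4, Theorem 3.2]. Case (b) covers larger parameters when they are nonincreasing, as assumed in [9].

**THEOREM 3.2.** *Let $i<j<k$, and assume one of the following.*

*(a) $\theta_l\le1$ for $i\le l<k$. In this case put $\omega=1$.*

*(b) $\theta_l\le\theta_i\in(1,2)$ for $i\le l<k$. In this case put $\omega=\theta_i/(2-\theta_i)$.*

*Then $\|x_j-x_k\|\le\omega\|x_i-x_k\|$, and*

$$E_j\le\omega E_i+(1+\omega)E_k.\tag{3.3}$$

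*Proof.* Put $r_l=\|x_l-x_k\|$. By (3.2), $f(x_{l+1})\ge f(x_k)$ for $i\le l<k$. Hence (3.1) gives

$$r_l^2-r_{l+1}^2\ge(1-\theta_l)\|d_l\|^2 .$$

In case (a) it follows that $r_j\le r_i$.

In case (b) let $\theta=\theta_i$ and $S=\sum_{l=i}^{k-1}\|d_l\|^2$, so that $r_j^2\le r_i^2+(\theta-1)S$. Apply (3.1) at step $i$ and (3.2) at the later steps, using $\lambda_l\le\lambda_i$:

$$2\|d_i\|r_i-\|d_i\|^2\ge r_i^2-r_{i+1}^2\ge(1-\theta)\|d_i\|^2+(2-\theta)(S-\|d_i\|^2).$$

Thus $(2-\theta)S\le2r_i\sqrt S$, and

$$r_j^2\le\Bigl(1+\frac{4(\theta-1)}{(2-\theta)^2}\Bigr)r_i^2=\omega^2r_i^2 .$$

In both cases $E_j\le E_k+r_j\le E_k+\omega(E_i+E_k)$. □

*Remark 3.3.* The bound $1+2\omega$ on the factor has the right order as $\theta\to2$. Take $m=n=1$, $A=M=b=1$, $\mathcal C=\mathbb R_+$, $x_0=0$, and a fixed $\theta\in(1,2)$. Then $x_1=\theta$ and $x_2=\theta(2-\theta)$. For $\bar x=\bar b=x_2/2$, the rebound $(0,1,2)$ has factor $\omega$.

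### 3.2. A bounded iteration number or condition number

For a factor close to 3, the iterates must travel halfway around $x_k$ while hardly approaching it. This takes many steps.

**THEOREM 3.4.** *Fix $\theta\in(0,1]$ and let $\theta_l=\theta$ for all $l$. Every rebound $(i,j,k)$ with $\min(k,\sigma_1^2/\sigma_n^2)\le L$ has factor at most*

$$3-\frac{2\pi^2-o(1)}{\log L}\qquad(L\to\infty).$$

*The $o(1)$ term depends only on $L$ and $\theta$. If $\sigma_n=0$, the ratio $\sigma_1/\sigma_n$ is read as $\infty$.*

*Proof.* Translate and scale so that $\bar x=0$ and $\max(E_i,E_k)=1$. Write $E_j=3-\epsilon$. By Theorem 3.2, $\epsilon\ge0$, and we may assume $\epsilon\le2\pi^2/\log L$. Put

$$\lambda=\theta/\sigma_1^2,\qquad r_l=\|x_l-x_k\|,\qquad G_l=2\lambda\bigl(f(x_l)-f(x_k)\bigr).$$

The $r_l$ are nonincreasing for $l\le k$, and $2-\epsilon\le r_j\le r_i\le2$. For $i\le l<k$, (3.1) reads

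$$r_l^2-r_{l+1}^2\ge\bigl(\|d_l\|^2-\lambda\|d_l\|_B^2\bigr)+\lambda\|x_l-x_k\|_B^2+G_{l+1},\tag{3.4}$$

and all three terms on the right are nonnegative. In particular,

$$\sum_{l=i+1}^jG_l\le r_i^2-r_j^2\le4\epsilon.\tag{3.5}$$

Since $P_{\mathcal C}$ is nonexpansive and $0\preceq I-\lambda B\preceq I$,

$$\|d_{l+1}\|^2\le\|(I-\lambda B)d_l\|^2\le\|d_l\|^2-\lambda\|d_l\|_B^2 .$$

Together with (3.2), this gives the sharpened descent inequality (cf. [16])

$$G_l-G_{l+1}\ge\|d_l\|^2+\|d_{l+1}\|^2\ge2\|d_{l+1}\|^2,\qquad i<l<k.\tag{3.6}$$

*All steps are short.* For $i<l<k$, we have $\|d_l\|^2\le G_{i+1}\le4\epsilon$. For the first step, use

$$\|d_i\|_B^2\le2\|x_i-x_k\|_B^2+2\|x_{i+1}-x_k\|_B^2$$

and (3.4) with $l=i,i+1$ to obtain $\|d_i\|^2\le2(r_i^2-r_{i+2}^2)$. This is $o(1)$, because $r_{i+2}\ge r_{i+1}-\|d_{i+1}\|\ge2-\epsilon-2\sqrt\epsilon$.

*The path is long.* The parallelogram law gives $\|x_i+x_k\|^2\le4-r_i^2\le4\epsilon$. With $u=x_j-x_k$ we also have

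$$\|u-2x_k\|^2=3\|u\|^2+6\|x_k\|^2-2\|x_j\|^2\le12\epsilon .$$

Hence $x_i-x_k$ and $x_j-x_k$ form an angle of $\pi-o(1)$. The polygon through $x_i,\dots,x_j$ stays outside a ball of radius $2-o(1)$ about $x_k$. Projection onto that ball does not increase its length, so the length is at least $2\pi-o(1)$. For large $L$ we therefore have $j\ge i+3$ and

$$\sum_{l=i+1}^{j-2}\|d_{l+1}\|\ge2\pi-o(1).\tag{3.7}$$

*The remaining decrease of $f$ is not too small.* From $\|d_{l+1}\|\le(1-\lambda\sigma_n^2)\|d_l\|$ we get $\sum_{p=l}^{k-1}\|d_p\|\le(L/\theta)\|d_l\|$. With (3.6), for large $L$,

$$1\le r_j^2\le\Bigl(\sum_{l=j}^{k-1}\|d_l\|\Bigr)^2\le\frac{2L}\theta\sum_{l=j}^{k-1}\|d_l\|^2\le\frac L\theta\,G_{j-1}.$$

Also $G_{i+1}\le4\epsilon\le\theta$ for large $L$, so $G_{i+1}/G_{j-1}\le L$.

Finally, use (3.6), the Cauchy–Schwarz inequality, (3.5), and $1-t\le-\log t$:

$$\Bigl(\sum_{l=i+1}^{j-2}\|d_{l+1}\|\Bigr)^2\le\Bigl(\sum_{l=i+1}^{j-2}\frac{G_l}2\Bigr)\Bigl(\sum_{l=i+1}^{j-2}\frac{G_l-G_{l+1}}{G_l}\Bigr)\le2\epsilon\log L .$$

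Comparison with (3.7) completes the proof. □

## 4. Construction of error histories

The idea is that noise along a small singular value acts for a long time as a constant force. This force pushes the iterates along the boundary of a polytope, which we are free to design.

Let $\mathcal P$ be a bounded polytope, $\ell$ a unit vector, and $\eta\ge0$. A continuous, piecewise affine path $Y:[0,T]\to\mathcal P$ is an *$\eta$-slide for $\ell$* if, except at its breakpoints,

$$(\ell-\dot Y(t))^T(w-Y(t))\le\eta\qquad\text{for all }w\in\mathcal P.\tag{4.1}$$

For $\eta=0$ this says that $\ell-\dot Y(t)$ belongs to the normal cone at $Y(t)$.

### 4.1. Slides along prescribed polygons

Consider points $v_0,\dots,v_p$ with $\Delta_i=v_{i+1}-v_i\ne0$, and numbers $\phi_0>\dots>\phi_p=0$. For $0\le i<p$ define

$$\alpha_i=\frac{\phi_i-\phi_{i+1}}{\|\Delta_i\|^2},\qquad g_i(y)=\phi_i-\alpha_i\Delta_i^T(y-v_i).$$

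We call the numbers $\phi_i$ *compatible* with the polygon if

$$g_i(v_k)\le\phi_k\qquad\text{for all }i,k.\tag{4.2}$$

Equality always holds for $k=i,i+1$. Condition (4.2) is a polygonal counterpart of the convex interpolation underlying [7].

**LEMMA 4.1.** *Assume (4.2). Let $Q$ be a full-dimensional box containing the polygon, let $H>\max_i\max_Qg_i$, and let $\kappa>0$. Put*

$$\mathcal P=\{(y,h):\ y\in Q,\ |h|\le\kappa(H-g_i(y))\text{ for all }i\},\qquad\ell=(0,1).$$

*There is a $0$-slide for $\ell$ that starts at $(v_0,0)$, satisfies $0\le h\le\kappa H$, and traverses the polygon in its $y$-component. It has $p+1$ pieces, speed at most 1, and duration*

$$T\le\kappa H+\sum_{i<p}\frac{1+\kappa^2\alpha_i^2\|\Delta_i\|^2}{\kappa\alpha_i}.\tag{4.3}$$

*Its mirror image in $h=0$ is a $0$-slide for $-\ell$.*

*Proof.* First move with velocity $\ell$ up to the height $\kappa(H-\phi_0)$. By (4.2), $g_i=\max_jg_j$ on $[v_i,v_{i+1}]$. The lift of this segment to $h=\kappa(H-g_i(y))$ therefore lies in a face of $\mathcal P$ with outer normal $\nu_i=(-\kappa\alpha_i\Delta_i,1)$. Follow the lift with velocity

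$$\ell-\frac{\nu_i}{\|\nu_i\|^2}=\frac{\kappa\alpha_i}{\|\nu_i\|^2}\bigl(\Delta_i,\ \kappa\alpha_i\|\Delta_i\|^2\bigr).$$

This is the orthogonal projection of $\ell$ onto $\nu_i^\perp$, and (4.1) holds with $\eta=0$. The piece takes time $\|\nu_i\|^2/(\kappa\alpha_i)$. □

**LEMMA 4.2.** *Let $y_0,\dots,y_s$ be self-contracted, with $s\ge1$, and let $\varepsilon>0$. In a larger Euclidean space there is a polygon $v_0,\dots,v_{sR}$, for some integer $R$, that admits compatible numbers and has the following properties. For each $i$, $\|v_{iR}-y_i\|\le\varepsilon$, and all points of the polygon up to $v_{iR}$ have norm at least $\min_{j\le i}\|y_j\|-\varepsilon$.*

*Proof.* We join consecutive points by half circles in new dimensions, a device familiar from [2]. Let $e_0,\dots,e_{s-1}$ be new orthonormal directions. For $0\le t\le1$ put

$$\Gamma_i(t)=(1-t)y_i+ty_{i+1}+\sqrt{t(1-t)}\,\|y_{i+1}-y_i\|\,e_i .$$

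For every $w\perp e_i$,

$$\|\Gamma_i(t)-w\|^2=(1-t)\|y_i-w\|^2+t\|y_{i+1}-w\|^2.\tag{4.4}$$

The concatenated curve is self-contracted. Within one half circle this is clear. If $w$ lies on $\Gamma_j$ with $j>i$, then (4.4) for $\Gamma_j$ gives $\|y_{i+1}-w\|\le\|y_i-w\|$. By (4.4) for $\Gamma_i$, the distance to $w$ is then nonincreasing along $\Gamma_i$. Taking $w=0$ in (4.4) shows also that the norm is monotone on each arc.

Divide each arc into $R$ equal parts. The division points $u_0,\dots,u_p$, $p=sR$, form a self-contracted sequence with steps at most $\varrho$, where $0<\varrho=O(1/R)$. Hence

$$(u_{i+1}-u_i)^T(u_k-u_{i+1})\ge-\varrho^2/2\qquad(k>i+1).$$

With further new orthonormal directions $e'_0,\dots,e'_p$, set

$$v_i=u_i+\varrho\sum_{j<i}(e'_j+e'_{j+1}).$$

Then $\|v_i-u_i\|\le2\varrho\sqrt p=O(R^{-1/2})$, which gives the stated approximation for large $R$. Moreover,

$$\Delta_i^T(v_k-v_{i+1})\ge\varrho^2/2>0\qquad(k>i+1).$$

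Choose $\phi_{p-1},\dots,\phi_0$ in this order. Since $g_i(y)=\phi_{i+1}-\alpha_i\Delta_i^T(y-v_{i+1})$, a sufficiently large $\phi_i$ ensures both $g_i(v_k)\le\phi_k$ for $k>i+1$ and $g_j(v_i)\le\phi_i$ for $j>i$. This proves (4.2). □

### 4.2. Nonnegativity constraints and white noise

The next lemma converts slides into test problems. Two slides are needed because the sign of the force is random.

**LEMMA 4.3.** *Let $\mathcal P\subset\mathbb R^d$ be a bounded polytope with nonempty interior, given by $r$ inequalities, and let $z\in\mathcal P$. Let $Y_\pm:[0,T]\to\mathcal P$ be $\eta$-slides for $\pm\ell$ with a common initial point. Fix an admissible sequence and $\varepsilon>\sqrt{2\eta T}$.*

*For every sufficiently small $\delta>0$ there is a test problem with noise norm $\delta$, with $n=r+2d$ and $m<2n$, for which the following holds with probability at least $1-\varepsilon$. There are a path $Y\in\{Y_+,Y_-\}$, an index $k_*$, and times $0=t_{k_*}<t_{k_*+1}<\cdots\to\infty$ with gaps at most $\delta$, such that*

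$$\begin{aligned}\bigl|E_k-\|Y(t_k)-z\|\bigr|&\le\varepsilon&&\text{if }k\ge k_*\text{ and }t_k\le T,\\ E_k&\ge\|Y(0)-z\|-\varepsilon&&\text{if }k\le k_*.\end{aligned}\tag{4.5}$$

*The relative noise level $\delta/\|\bar b\|$ tends to zero with $\delta$.*

*Proof.* Contract both paths slightly toward an interior point. This changes the paths and $\eta$ arbitrarily little, and the inequality for $\varepsilon$ is strict. We may thus assume that the paths lie in the interior of $\mathcal P$ and, after a translation, that $Y_\pm(0)=0$.

*Step 1: the polytope as a section of the orthant.* Every polytope is isometric to such a section [15]. We construct one with an additional orthogonality property.

Write $\mathcal P=\{y:a_i^Ty\le1,\ i\le r\}$. By boundedness the $a_i$ positively span $\mathbb R^d$, so there are $\mu_i>0$ with $\sum\mu_ia_i=0$. Scale the $\mu_i$ so that

$$I-\sum_i\mu_ia_ia_i^T=\sum_{j=1}^d\gamma_je_je_j^T$$

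with $\gamma_j>0$ and orthonormal $e_j$. Append the $2d$ vectors $\pm\varrho e_j$ to the $a_i$, each with weight $\gamma_j/(2\varrho^2)$. For small $\varrho>0$, the new inequalities hold strictly on $\mathcal P$. The enlarged family has $n=r+2d$ members and satisfies $\sum\mu_ia_i=0$ and $\sum\mu_ia_ia_i^T=I$.

Let $c_i=\sqrt{\mu_i}$, and let $J\in\mathbb R^{n\times d}$ have rows $-c_ia_i^T$. Then

$$J^TJ=I,\qquad J^Tc=0,\qquad c+Jy\ge0\iff y\in\mathcal P .$$

We take $\bar x=c+Jz$.

*Step 2: the matrix.* Let $V=(V_1,V_2)$ be orthogonal, where $V_2$ spans the range of $J$. Choose the first columns of $V_1$ and $V_2$ to be $c/\|c\|$ and $J\ell$. Fix $\beta>0$ with $\beta\sqrt n<\min_ic_i/\|c\|$, and for $\delta^2<\beta$ put

$$\Sigma_1=\operatorname{diag}(1,\beta,\dots,\beta),\qquad\Sigma_2=\operatorname{diag}(\delta^2,\delta^4,\dots,\delta^4).$$

Let $m\in[n,2n)$ be a power of 2. Let $(U_1,U_2)$ consist of $n$ columns of a Hadamard matrix of order $m$, divided by $\sqrt m$, with a constant positive first column. Define

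$$A=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T .$$

This matrix has full column rank, $\sigma_1=1$, and rows of equal norm. Each entry in column $i$ of $\sqrt mA$ is at least $c_i/\|c\|-\beta\sqrt n>0$. Also $\|\bar b\|=\|A\bar x\|\ge\|c\|$.

Let $u$ be the first column of $U_2$. Choose $\rho_0>0$ so that $|u^T\xi|\ge\rho_0$ with probability at least $1-\varepsilon$, and consider such a $\xi$. We treat $u^T\xi>0$ and take $Y=Y_+$; the other case is the same with $-\ell$ and $Y_-$. Put

$$\tau=\delta^3u^T\xi,\qquad c_\delta=c+\delta V_1\Sigma_1^{-1}U_1^T\xi,\qquad f_1(x)=\tfrac12\|\Sigma_1V_1^T(x-c_\delta)\|^2 .$$

Expanding $f(x)=\frac12\|A(x-\bar x)-\delta\xi\|^2$ gives $0\le f_1\le f$ and, uniformly on bounded sets,

$$f(x)=f_1(x)-\tau\,\ell^TJ^Tx+\text{const}+O(\delta\tau).\tag{4.6}$$

*Step 3: the initial phase.* For fixed $k$ and $\delta\to0$, the iterate $x_k$ tends to $s_kc$ uniformly in $\xi$, where

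$$s_0=0,\qquad s_{k+1}=\max\bigl(0,\ s_k+\theta_k(1-s_k)\bigr).$$

We have $|1-s_{k+1}|\le|1-\theta_k|\,|1-s_k|$, so admissibility implies $s_k\to1$.

Fix $\theta$ with $\limsup\theta_k<\theta<2$, and let $\chi\in(0,1)$ be small. Choose $k_*$ so that $\|s_{k_*}c-c\|\le\chi$ and $\theta_k\le\theta$ for $k\ge k_*$. Then let $\delta\le\chi$ be so small that $\|x_k-s_kc\|\le\chi$ for $k\le k_*$. The implied constants below do not depend on $\chi,\delta,\xi$, or $k$.

Since $c\perp Jz$, we have $E_k\ge\|z\|-\chi$ for $k\le k_*$. Moreover $f(x_{k_*})=O(\chi^2)$, so (3.2) gives

$$\sum_{k\ge k_*}\|d_k\|^2=O(\chi^2),\qquad f_1(x_k)=O(\chi^2)\quad(k\ge k_*).\tag{4.7}$$

Hoffman's theorem [14] bounds the distance to the nonempty solution set of a fixed linear system of equations and inequalities by a constant times the violation of the system. We apply it to

$$c+J\mathcal P=\{x\ge0:\ V_1^T(x-c)=0\}.$$

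By (4.7), $x_k$ is within $O(\chi)$ of this set for $k\ge k_*$. These iterates are therefore bounded, and $J^Tx_k$ is within $O(\chi)$ of $\mathcal P$.

*Step 4: tracking the slide.* Put $t_k=\tau\sum_{l=k_*}^{k-1}\theta_l$ and $X(t)=c_\delta+JY(t)$. For small $\delta$ the gaps are at most $2\delta^3\le\delta$, and $X(t)\ge0$ because the path is interior. Note that $f_1(X(t))=0$ and $J^TX(t)=Y(t)$.

Let $t_{k+1}\le T$. From (3.1) with $w=X(t_k)$ and from (4.6),

$$\begin{aligned}\|x_{k+1}-X(t_k)\|^2\le{}&\|x_k-X(t_k)\|^2+\|d_k\|^2\\&+2(t_{k+1}-t_k)\bigl[\ell^T(J^Tx_{k+1}-Y(t_k))+O(\delta)\bigr].\end{aligned}$$

On the other hand,

$$\|x_{k+1}-X(t_{k+1})\|^2=\|x_{k+1}-X(t_k)\|^2-2\int_{t_k}^{t_{k+1}}\dot Y(t)^T\bigl(J^Tx_{k+1}-Y(t)\bigr)\,dt .$$

On this interval $Y(t_k)=Y(t)+O(\delta)$. Combine the two relations, and apply (4.1) to a point of $\mathcal P$ within $O(\chi)$ of $J^Tx_{k+1}$. The result is

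$$\|x_{k+1}-X(t_{k+1})\|^2\le\|x_k-X(t_k)\|^2+\|d_k\|^2+2(t_{k+1}-t_k)\bigl(\eta+O(\chi)\bigr).$$

Summation and (4.7) give $\|x_k-X(t_k)\|^2\le2\eta T+O(\chi)$. Finally, $\|X(t)-\bar x\|=\|Y(t)-z\|+O(\delta)$. For sufficiently small $\chi$ this proves (4.5). □

### 4.3. The possible error patterns

**THEOREM 4.4.** *Fix an admissible sequence $\{\theta_k\}$ and $s\ge1$.*

*(a) Let $y_0,\dots,y_s$ be a self-contracted sequence in a Euclidean space, and let $\varepsilon>0$. There are test problems of arbitrarily small relative noise level for which, with probability at least $1-\varepsilon$, some indices $k_0<\dots<k_s$ satisfy*

$$\bigl|E_{k_i}-\|y_i\|\bigr|\le\varepsilon,\qquad\min_{k\le k_i}E_k\ge\min_{j\le i}\|y_j\|-\varepsilon\qquad(0\le i\le s).$$

*(b) Conversely, suppose that all $\theta_k\le1$. Consider the vectors $(E_{k_0},\dots,E_{k_s})$ with $k_0<\dots<k_s$ produced by arbitrary instances of (2.1). Every finite limit of such vectors is the sequence of norms of a self-contracted sequence.*

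*Proof.* For (a), take the polygon of Lemma 4.2 with tolerance $\varepsilon/4$. Apply Lemma 4.1 with a box that also contains the origin and with $\kappa H\le\varepsilon/4$. Then apply Lemma 4.3 with $z=0$, $\eta=0$, and tolerance $\varepsilon/4$. The slides have speed at most 1 and pass above the vertices at distinct times. For small $\delta$, we can choose $k_i$ so that $t_{k_i}\le T$ is within $\delta$ of the time of passage above $v_{iR}$.

For (b), the vectors $x_{k_i}-\bar x$ form a self-contracted sequence by Theorem 3.2. Embed their span isometrically in $\mathbb R^{s+1}$ and pass to a convergent subsequence. □

Thus, among admissible strategies with $\theta_k\le1$, the closure of the set of possible patterns does not depend on the strategy. It is also the same for test problems as for arbitrary matrices, convex sets, and noise.

## 5. Sharpness of the bounds

### 5.1. The factor 3 and training

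The training of a relaxation parameter in [9, section 5.1] requires the smallest error of a run on simulated data. A natural way to end such a run is to fix $\gamma>1$, stop at the first $j$ with $E_j>\gamma\min_{i<j}E_i$, and report the smallest error seen.

**COROLLARY 5.1.** *Fix an admissible sequence with all $\theta_k\le1$.*

*(a) The supremum of all rebound factors is 3.*

*(b) Let $1<\gamma\le3$. If the run stops, the reported error is at most $\frac2{\gamma-1}\inf_kE_k$, and this constant is best possible.*

*Test problems approach both constants with probability arbitrarily close to one. They do so for every admissible sequence, without the restriction $\theta_k\le1$.*

*Proof.* The upper bound in (a) is (3.3). For (b), let $E_i$ be the reported error. Errors up to the stopping index $j$ are at least $E_i$. For $k>j$ we have $\gamma E_i<E_j\le E_i+2E_k$.

For the lower bounds, apply Theorem 4.4 to the self-contracted sequence of real numbers

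$$-1,\quad1+2a,\quad a\qquad(a>0).$$

The choice $a=1$ gives (a). If $a>(\gamma-1)/2$ and $\varepsilon$ is small, the run stops no later than $k_1$. It reports at least $1-\varepsilon$, although $E_{k_2}\le a+\varepsilon$. Let $a\downarrow(\gamma-1)/2$ and $\varepsilon\to0$. □

For example, with $\theta_k\le1$, ending the run after a 10% increase can miss the minimum by a factor arbitrarily close to 20. For Algorithm SIRT, Proposition 2.1 limits this loss to $(1.1^2-1)^{-1/2}<2.2$.

### 5.2. The logarithmic term

The proof of Theorem 3.4 suggests following half a turn of a slowly contracting spiral. This attains the constant $2\pi^2$.

**THEOREM 5.2.** *Fix $\theta\in(0,1]$ and let $\theta_l=\theta$ for all $l$. For all large $L$ there is an instance of (2.1), with $n=4$, a polytope $\mathcal C$, and suitable $x_0$ and $\delta b$, that has a rebound $(0,j,k)$ with $\max(k,\sigma_1^2/\sigma_n^2)\le L$ and factor*

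$$3-\frac{2\pi^2+o(1)}{\log L}.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $R$ put

$$\rho=R^{-1/2},\qquad\zeta=\exp\bigl(\pi(\mathrm i-\rho)/R\bigr),\qquad\frac1{1-q}=\operatorname{Re}\frac1{1-\zeta}.$$

From $1/(1-e^w)=-1/w+O(1)$ we obtain

$$q=1-\pi\rho+O(\rho^2),\qquad0<q<|\zeta|,\qquad q^{-R}=e^{\pi/\rho+O(1)}.$$

Take $v_i=\zeta^i$ and $\phi_i=q^i$ for $0\le i\le R$, and take $v_{R+1}=0$ and $\phi_{R+1}=0$.

*Compatibility.* For the last segment and $k\le R$,

$$g_R(v_k)=q^R\operatorname{Re}(v_k/v_R)\le q^R|\zeta|^{k-R}\le q^k .$$

For $i<R$, the definition of $q$ gives $g_i(0)=0$. For $k=i+l\le R$,

$$g_i(v_k)=q^i\bigl(1-(1-q)S_l\bigr),\qquad S_l=\operatorname{Re}\frac{1-\zeta^l}{1-\zeta}.$$

It remains to show that $D_l=S_l-(1-q^l)/(1-q)$ is nonnegative for $l\le R$. For $l<0$,

$$D_l=\sum_{p=1}^{|l|}\bigl(q^{-p}-\operatorname{Re}\zeta^{-p}\bigr)\ge0 .$$

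For $0\le l\le R$,

$$D_l=\sum_{p=0}^{l-1}q^p(\psi(p)-1),\qquad\psi(p)=(|\zeta|/q)^p\cos(\pi p/R).$$

The function $\psi$ satisfies $\psi(0)=1$, is log-concave on $[0,R/2)$, and is nonpositive on $[R/2,R]$. The summands are therefore first nonnegative and then negative, so $D_l\ge\min(D_0,D_R)$. Now $D_0=0$. Since $\zeta^R=-e^{-\pi\rho}$ is real, $D_R=(e^{-\pi\rho}+q^R)/(1-q)>0$. This proves (4.2).

*The slide.* For $i<R$ the length $\|\Delta_i\|$ is of order $\rho^2$, while $\|\Delta_R\|=e^{-\pi\rho}$. Hence $\alpha_i\|\Delta_i\|=O(1/\rho)$ and $1/\alpha_i=O(q^{-R})$ for all $i$. Apply Lemma 4.1 with $Q=[-1,1]^2$, $H=O(1/\rho)$, and $\kappa=\rho^3$. The polytope $\mathcal P\subset\mathbb R^3$ has height $O(\rho^2)$, and (4.3) gives $T\le C\rho^{-5}e^{\pi/\rho}$ with an absolute constant $C$.

*The iteration.* Put

$$\tau=\rho^4,\qquad K=\lceil C\rho^{-9}e^{\pi/\rho}\rceil,\qquad\varsigma^2=\frac1{KR}.$$

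Choose $M=I$, $A=\operatorname{diag}(\varsigma,\varsigma,\varsigma,1)$, $\mathcal C=\mathcal P\times\{0\}$, and

$$x_0=(1,0,0,0)^T,\qquad\bar x=x_0/2,\qquad\bar b=A\bar x,\qquad\delta b=\frac{\tau}{\theta\varsigma}(\ell,0).$$

Omitting the fourth coordinate, the iteration is $x_{l+1}=P_{\mathcal P}(x_l+\tau\ell+O(\varsigma^2))$. Let $t_l=l\tau$, and let $\dot Y$ denote the left derivative of the slide. For $t_{l+1}\le T$, (4.1) gives

$$Y(t_{l+1})=P_{\mathcal P}\bigl(Y(t_{l+1})-\tau\dot Y(t_{l+1})+\tau\ell\bigr).$$

The vector $Y(t_{l+1})-\tau\dot Y(t_{l+1})$ equals $Y(t_l)$ unless the step contains one of the $R+1$ breakpoints. In that case the two differ by at most $2\tau$. By nonexpansivity,

$$\|x_l-Y(t_l)\|\le2\tau(R+1)+O(K\varsigma^2)=O(\rho^2)\qquad(t_l\le T).$$

Within $K$ steps the iterates thus pass within $O(\rho^2)$ of $v_0=1$, $v_R=-e^{-\pi\rho}$, and $v_{R+1}=0$, in this order. The corresponding rebound has factor

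$$1+2e^{-\pi\rho}+O(\rho^2)=3-2\pi\rho+O(\rho^2).$$

Finally, $\sigma_1^2/\sigma_n^2=KR\ge K$. Take the largest $R$ with $KR\le L$. Then $\log L=\pi/\rho+O(\log(1/\rho))$, and the assertion follows. □

In terms of the condition number alone, Theorems 3.4 and 5.2 give the worst factor $3-(\pi^2+o(1))/\log(\sigma_1/\sigma_n)$.

### 5.3. The number of rebounds

Lemma 4.3 needs few unknowns when the polytope has small dimension and few facets. We combine it with the reflection construction of Ben-Tal and Nemirovski [1], which represents a polygon with many sides as a projection of such a polytope.

**THEOREM 5.3.** *Fix an admissible sequence, an integer $s\ge1$, and $\varepsilon>0$. There are test problems with $n=4s+11$, $m<2n$, and arbitrarily small relative noise level that have at least $2^s-1$ successive rebounds with probability at least $1-\varepsilon$.*

*Proof.* Let $\alpha=\pi/2^{s+1}$ and $u_j=(\cos j\alpha,\sin j\alpha)$, and put

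$$\mathcal K_i=\operatorname{conv}\{0,u_0,u_1,\dots,u_{2^i}\},\qquad\nu_i=(-\sin2^i\alpha,\ \cos2^i\alpha).$$

For $0\le i\le s$, the convex set $\mathcal K_{i+1}$ is the union of $\mathcal K_i$ and its mirror image in $\nu_i^\perp$. Therefore

$$\mathcal K_{i+1}=\{y+h\nu_i:\ y\in\mathcal K_i,\ 0\le h\le-2\nu_i^Ty\}.$$

Consider the points $(y^0,h_0,\dots,h_s)\in\mathbb R^{s+3}$ that satisfy $y^0\in\mathcal K_0$ and $0\le h_i\le-2\nu_i^Ty^i$, where $y^{i+1}=y^i+h_i\nu_i$. They form a bounded polytope given by $2s+5$ inequalities. All of these are strict when $y^0$ is interior to the triangle $\mathcal K_0$ and the $h_i$ are small and positive.

Let $\mathcal P_\kappa$ be the image of this polytope under the invertible linear map $(y^0,h)\mapsto(y^{s+1},\kappa h)$, with $\kappa>0$. It contains $z=0$, and its projection onto the first two coordinates is the half polygon $\mathcal K_{s+1}$.

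In $\mathcal K_{s+1}$, follow the boundary from $(0,1)$ to $(1,0)$. On the edge with outer normal $(\cos\varphi,\sin\varphi)$, where $0<\varphi<\pi/2$, use the speed $\sin\varphi$. Then $(1,0)$ minus the velocity equals $\cos\varphi$ times the normal, so this is a $0$-slide for $(1,0)$. Its mirror image is a $0$-slide for $(-1,0)$.

Lift the vertices of both paths to $\mathcal P_1$, with a common initial point. Interpolate linearly, and multiply the extra coordinates by $\kappa$. We obtain two $O(\kappa^2)$-slides in $\mathcal P_\kappa$ whose duration does not depend on $\kappa$.

Along either slide, the distance to $z$ is $\cos(\alpha/2)+O(\kappa)$ at the $2^s$ edge midpoints. It is $1+O(\kappa)$ at the $2^s-1$ vertices between them. Choose a tolerance smaller than $\varepsilon$ and than $(1-\cos(\alpha/2))/4$, and then choose $\kappa$ small. Lemma 4.3 gives the required problem, with $n=(2s+5)+2(s+3)$. □

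The rebounds in this example are very small. They show that the bound $n$ of Proposition 2.1 has no polynomial analogue for P-SIRT.

## Conclusion

For relaxation parameters at most $1/\sigma_1^2$, the error of Algorithm P-SIRT is semiconvergent up to a factor of 3. No admissible strategy reduces this factor, even for positive matrices, nonnegativity constraints, and small white noise. For a fixed parameter in that range and general convex sets, limiting the iteration number or the squared condition number to $L$ improves the factor by exactly $(2\pi^2+o(1))/\log L$.

We have not determined whether nonnegativity constraints alone attain the constant $2\pi^2$. The exact factor for parameters between $1/\sigma_1^2$ and $2/\sigma_1^2$, and the size of rebounds for a given scanner geometry, are also not settled here.
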